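# A SHORT PROOF OF ASYMPTOTIC EFFICIENCY FOR FLOW-DISENTANGLED FEATURE IMPORTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Flow-disentangled feature importance (FDFI) scores correlated features after a learned flow has made them independent. Its confidence intervals rest on a theorem of Chen, Guo and Du: the latent importance estimator is asymptotically linear and efficient once the velocity field is learned faster than $n^{-1/4}$. The published proof linearizes the learned transport map and derives a correction term, which then vanishes. We prove the theorem without linearizing any map. A Grönwall bound and a mean–variance bound are each used twice, first for the sample and then for a perturbed population. The second use compares two population flows through the learned flow, so efficiency follows from the Lipschitz condition already placed on the estimator. The expansion holds for any number of Monte Carlo draws, fixed or growing.

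## 1 INTRODUCTION

Importance measures that remove or resample one feature can overlook it when other features carry the same information. Disentangled feature importance (Du et al., 2025) avoids this by resampling in a latent space with independent coordinates. Chen, Guo and Du (2026), henceforth CGD, build that space by flow matching and allow a general loss. Their main result, Theorem 3.1, says that estimating the flow has no first-order effect on the latent importance estimator, and that the resulting influence function is efficient.

CGD obtain this from a more general expansion, their Theorem C.1. Its proof differentiates the score through the inverse transport map, substitutes an influence-function expansion of the learned map, and invokes stochastic equicontinuity. The expansion of the learned map is their Assumption A4(iv), which is not a hypothesis of Theorem 3.1. The proof given here needs only the distance between two maps and omits all three steps.

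### 1.1 SUMMARY OF CONTRIBUTIONS

**A direct proof.** We prove the theorem under its stated assumptions, A2–A4(i)–(iii). The whole remainder is bounded by one conditional second moment. The Donsker assumption enters only through total boundedness.

**Efficiency from the same two bounds.** Identifying the efficient influence function (EIF) requires control of the population map as the data law varies. We show that a perturbation of size $s$ moves it by $O(|s|)$ (Lemma A.2). The argument is a triangle inequality through the learned map and needs no derivative in $s$.

**The role of the Monte Carlo draws.** The notation of CGD suppresses the resampled coordinates. We keep them explicit and compute their cost in variance (Proposition 3.2).

### 1.2 RELATED WORK

**Sample splitting and orthogonality.** Conditioning on the training data and applying Chebyshev's inequality is standard (Chernozhukov et al., 2018; Kennedy, 2022, Lemma 1), and Part 1 of our proof is that argument. That a vanishing nuisance derivative leaves the influence function unchanged goes back at least to Newey (1994). Chen, Kennedy and Balakrishnan (2026) derive pathwise differentiability along all regular submodels from orthogonality, assuming among other things that the nuisance is differentiable along a dense family of them. Closest to our efficiency step is Williamson et al. (2023), who assume that the nuisance moves by $O(|s|)$. For flow maps we deduce that property from the hypotheses of CGD. Reyero-Lobo et al. (2025) observed that a fixed number of draws costs efficiency in conditional permutation importance.

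**Stability of flows.** Bounds on map error in terms of velocity error appear in Albergo and Vanden-Eijnden (2023) and Benton et al. (2024). Lemma A.1 is this known estimate, with its elementary proof. Mena et al. (2025) linearize estimated rectified flows by an Alekseev–Gröbner formula. Chewi et al. (2026) study how the related Kim–Milman map depends on its target law. We have not seen the comparison through the learned flow in Lemma A.2 used before, and we know of no earlier proof of the theorem other than that of CGD.

## 2 PRELIMINARIES

### 2.1 THE DISENTANGLING FLOW

Let $O=(X,Y)$ with $X\in\mathbb R^d$. Let $\gamma=\gamma_1\otimes\cdots\otimes\gamma_d$ be a reference law with finite second moments. Couple $X$ with $G\sim\gamma$ and put

$$
D=G-X,\qquad I_t=(1-t)X+tG,\qquad v_t(u)=\mathbb E[D\mid I_t=u].
$$

We say that the law of $X$ *has a flow map* if the equation $\dot U_t=v_t(U_t)$, $U_0(x)=x$, is uniquely solvable on $[0,1]$ and $U_t(X)$ has the law of $I_t$ for every $t$. The flow map is $T=U_1$. For maps $S$ and fields $w$, write

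$$
\|S\|^2=\mathbb E|S(X)|^2,\qquad \|w\|^2=\int_0^1\mathbb E|w_t(I_t)|^2\,dt .
$$

A field $\widehat v$ is fitted on training data $\mathcal D$. Its flow is $\widehat U_t$, its time-one map is $\widehat T=\widehat U_1$, and its error is $\delta_n=\|\widehat v-v\|$.

### 2.2 LATENT IMPORTANCE AND ITS ESTIMATOR

Fix a predictor $f$, a loss $\ell$ and a coordinate $j$. Let $z^{[\xi]}$ be the vector $z$ with its $j$th entry replaced by $\xi$. For a bijection $S$ and a draw $\xi\sim\gamma_j$ independent of $O$, define the score and its mean by

$$
\omega_S(O,\xi)=\tfrac12\Big\{\ell\big(Y,f(S^{-1}(S(X)^{[\xi]}))\big)-\ell(Y,f(X))\Big\},\qquad \psi(S)=\mathbb E\,\omega_S .
$$

The latent importance is $\phi=\psi(T)$.

Attach $M$ independent draws to each observation. Let $\mathbb P$ be the law of $W=(O,\xi_1,\dots,\xi_M)$, and let $\mathbb P_n$ average over $n$ independent copies of $W$, independent of $\mathcal D$. The estimator (5) of CGD is

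$$
\widehat\phi=\mathbb P_n\,\omega^M_{\widehat T},\qquad\text{where}\quad \omega_S^M(W)=\frac1M\sum_{k=1}^M\omega_S(O,\xi_k).
$$

### 2.3 ASSUMPTIONS

We keep the numbering of CGD and list only the parts we use.

**Assumption A2** (Population flow). *$I_t$ has a positive density $\rho_t$. The functions $\rho_t(u)$ and $\rho_t(u)v_t(u)$ and their $u$-gradients are continuous on $[0,1]\times\mathbb R^d$. For some constants $A,B\ge0$, we have $\mathbb E[|D|^2\mid I_t=u]\le A^2+B^2|u|^2$.*

This assumption makes $T$ well defined. The field $v$ has a continuous $u$-gradient and satisfies $|v_t(u)|\le A+B|u|$. By the Picard–Lindelöf theorem, such a field generates a unique flow of bijections on $[0,1]$. The identity $U_t(X)\sim\rho_t$ is the basic property of flow matching and is part of the setting of CGD. It holds whenever $v$ is locally bounded and the equation is uniquely solvable (Liu et al., 2022, Theorem 3.3). Taking $t=1$ in A2 also gives $\mathbb E|D|^2<\infty$.

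**Assumption A3** (Learned field). *$\widehat v_t(u)$ is continuous in $(t,u)$ and $K$-Lipschitz in $u$, for a fixed constant $K$.*

Let $\mathcal T$ be the class of bijections on which the score is considered. It contains $T$ and the possible values of $\widehat T$.

**Assumption A4** (Score). *With $S$ ranging over $\mathcal T$:*

- *(i) $\psi$ is twice Fréchet differentiable at $T$, and $\omega_S\to\omega_T$ in probability as $\|S-T\|\to0$.*
- *(ii) For some $r>0$, the class $\{\omega_S:\|S-T\|<r\}\subset L_2(\mathbb P)$ is Donsker.*
- *(iii) The derivative of $\psi$ at $T$ is zero.*

CGD phrase (i) as twice Fréchet differentiability of $S\mapsto\omega_S$, without naming the target space. This can mean differentiability into $L_2(\mathbb P)$. It can also mean differentiability for each observation, with derivatives passing under the expectation as in their proof. Either reading implies (i) above.

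From (ii) we use one textbook fact: a Donsker class is totally bounded in the seminorm $h\mapsto\mathbb V(h)^{1/2}$ (van der Vaart and Wellner, 1996, Section 2.1.2).

## 3 ESTIMATION AND INFERENCE

### 3.1 THE MAIN THEOREM

Efficiency is relative to a model, which CGD leave unspecified. We use the usual nonparametric meaning (van der Vaart, 1998, Section 25.3) and let the flow map vary with the law. For a law $Q$ of $W$, set $\phi(Q)=Q\,\omega^M_{T_Q}$, where $T_Q$ is the flow map of its $X$-marginal. Here the coupling is the independent one, as is standard in flow matching.

A *path* is a family $d\mathbb P_s=(1+sg)\,d\mathbb P$, with $g$ bounded and centered, along which this parameter is defined. That is, $\mathbb P_s$ has a flow map $T_s\in\mathcal T$ for all small $|s|$. The model is *nonparametric* if the functions $g$ of its paths span a dense subspace of the centered functions in $L_2(\mathbb P)$. The EIF is then the unique centered $\varphi\in L_2(\mathbb P)$ with $\frac{d}{ds}\phi(\mathbb P_s)|_{s=0}=\mathbb E[g\varphi]$ on every path. An estimator is *efficient* if it is asymptotically linear with this influence function.

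**Theorem 3.1** (CGD, Theorem 3.1). *Suppose that A2–A4 hold and $\delta_n=o_{\mathbb P}(n^{-1/4})$. Put $\varphi_M=\omega_T^M-\phi$.*

*(a) For any $M\ge1$, which may depend on $n$,*

$$
\widehat\phi-\phi=(\mathbb P_n-\mathbb P)\varphi_M+o_{\mathbb P}(n^{-1/2}).
$$

*(b) For fixed $M$, $\sqrt n(\widehat\phi-\phi)\xrightarrow{d}\mathcal N(0,\mathbb V(\varphi_M))$.*

*(c) For fixed $M$, every path satisfies $\frac{d}{ds}\phi(\mathbb P_s)|_{s=0}=\mathbb E[g\varphi_M]$. Hence $\varphi_M$ is the EIF in the nonparametric model for $W$, and $\widehat\phi$ is efficient there.*

The function $\varphi_M$ is the one CGD write as $\omega(O;T)-\phi$; they treat $M=1$ and then average over draws. Their restriction to $\phi\ne0$ in (b) is unnecessary if $\mathcal N(0,0)$ denotes a point mass. Parts (a) and (b) hold for any coupling of $X$ and $G$. For cross-fitting with a fixed number of comparable folds, apply (a) to each fold and add.

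The draws are simulated, so one may prefer to treat their law as known. Paths then have $g=g(O)$.

**Proposition 3.2** (Known resampling law). *Under the same hypotheses, let $\bar\varphi=\mathbb E[\omega_T\mid O]-\phi$ and $\tau^2=\mathbb E\,\mathbb V(\omega_T\mid O)$. Then $\bar\varphi$ is the EIF in the nonparametric model for $O$, and*

$$
\mathbb V(\varphi_M)=\mathbb V(\bar\varphi)+\tau^2/M .
$$

*If $M\to\infty$ at any rate, $\widehat\phi$ is efficient in this model.*

### 3.2 STRUCTURE OF THE PROOF

Write $\Delta_S=\omega_S^M-\omega_T^M$. The two bounds are

$$
\|\widehat T-T\|\le e^K\delta_n \tag{1}
$$

and, as $\|S-T\|\to0$,

$$
\mathbb E\Delta_S=O(\|S-T\|^2),\qquad \mathbb V(\Delta_S)\to0. \tag{2}
$$

The remainder in (a) is $\mathbb P_n\Delta_{\widehat T}$, and the remainder in (c) is $\mathbb P_s\Delta_{T_s}$. In each case (1) places the map near $T$, and (2) makes the remainder negligible. The table compares this with the published proof and with a proof assembled from the general results in Section 1.2.

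| Step | CGD | General results | This proof |
|---|---|---|---|
| Map error | Cited stability bound | Cited stability bound | Grönwall's inequality |
| Bias | Derivative through $T^{-1}$ and an influence function for $\widehat T$ | Taylor's formula | Taylor's formula |
| Fluctuation | Stochastic equicontinuity | Chebyshev, assuming $L_2$ convergence of the score | Chebyshev, with that convergence proved |
| Efficiency | Read off from the expansion | An added assumption on $s\mapsto T_s$ | Bounds (1) and (2) again |

## 4 EXAMPLES

Two examples mark the scope of the theorem. In both, $d=1$ and $X,G$ are independent standard normal variables. Then $U_t(x)=x\sqrt{t^2+(1-t)^2}$, so $T$ is the identity.

**The cost of the draws can be positive.** Take $Y=\operatorname{sign}X$, $f(x)=x$ and $\ell(y,a)=1-y\tanh a$. Let $\mathcal T$ consist of the shifts $S(x)=x+\theta$. Then

$$
\omega_S=\tfrac12Y\{\tanh X-\tanh(\xi-\theta)\}.
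$$

This one-parameter family has bounded derivatives of every order in $\theta$, and its mean is the constant $\frac12\mathbb E|\tanh X|>0$. All the assumptions hold with $\widehat v=v$, and $\tau^2=\frac14\mathbb E\tanh^2\xi>0$. So the efficiency claim for fixed $M$ has to refer to $W$, draws included, as in Theorem 3.1(c).

**Orthogonality must be checked.** Take $Y=X$, the Bayes predictor $f(x)=x$, and squared loss. For $S_a(x)=x/a$ we get $\psi(S_a)=(1+a^2)/2$, whose derivative at $a=1$ is $1$. Thus squared loss and a Bayes predictor do not imply A4(iii), contrary to a remark in Appendix C.1 of CGD. The theorem is unaffected, since it assumes A4(iii).

## 5 CONCLUSION

Asymptotic linearity and efficiency of latent FDFI follow from the same two elementary bounds. Neither conclusion needs an expansion of the transport map, because the Lipschitz constant of the learned field controls both its estimation error and its response to a change of law. In applications, the main condition to verify is orthogonality.

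## REFERENCES

Albergo, M. S. and Vanden-Eijnden, E. (2023). Building normalizing flows with stochastic interpolants. *ICLR*.

Benton, J., Deligiannidis, G. and Doucet, A. (2024). Error bounds for flow matching methods. *TMLR*. arXiv:2305.16860.

Chen, X., Guo, Y. and Du, J.-H. (2026). Flow-disentangled feature importance. *ICLR*.

Chen, Y., Kennedy, E. H. and Balakrishnan, S. (2026). On the equivalence between Neyman orthogonality and pathwise differentiability. arXiv:2603.15817.

Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal* 21, C1–C68.

Chewi, S., Eichinger, K. and Pooladian, A.-A. (2026). Near-Lipschitz stability of the Kim–Milman flow map. arXiv:2606.23383.

Du, J.-H., Roeder, K. and Wasserman, L. (2025). Disentangled feature importance. arXiv:2507.00260.

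Kennedy, E. H. (2022). Semiparametric doubly robust targeted double machine learning: a review. arXiv:2203.06469.

Liu, X., Gong, C. and Liu, Q. (2022). Flow straight and fast: learning to generate and transfer data with rectified flow. arXiv:2209.03003.

Mena, G., Kuchibhotla, A. K. and Wasserman, L. (2025). Statistical properties of rectified flow. arXiv:2511.03193.

Newey, W. K. (1994). The asymptotic variance of semiparametric estimators. *Econometrica* 62, 1349–1382.

Reyero-Lobo, A., Neuvial, P. and Thirion, B. (2025). Conditional feature importance revisited: double robustness, efficiency and inference. arXiv:2501.17520.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Williamson, B. D., Gilbert, P. B., Simon, N. R. and Carone, M. (2023). A general framework for inference on algorithm-agnostic variable importance. *JASA* 118, 1645–1658.

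# Appendix

**Organization.** Appendix A proves (1) and applies it along a path. Appendix B proves (2), Theorem 3.1 and Proposition 3.2.

**Notation.** Expectations $\mathbb E$, variances $\mathbb V$ and norms $\|\cdot\|$ refer to the unperturbed law. The norms of Section 2.1 computed under $\mathbb P_s$ are written $\|\cdot\|_s$.

## A PROPERTIES OF THE FLOW

### A.1 ERROR OF THE LEARNED MAP

**Lemma A.1** (Map error). *Assume A3. For any law of $X$ that has a flow map $T$, with field $v$, we have $\|\widehat T-T\|\le e^K\|\widehat v-v\|$, where both norms are computed under that law.*

*Proof.* Fix $x$ and put

$$
a(t)=|\widehat U_t(x)-U_t(x)|,\qquad b(x)=\int_0^1|(\widehat v_t-v_t)(U_t(x))|\,dt .
$$

Subtracting the two integral equations and using A3 gives $a(t)\le b(x)+K\int_0^t a$. By Grönwall's inequality, $a(1)\le e^Kb(x)$. Since $U_t(X)$ has the law of $I_t$, Cauchy–Schwarz gives $\int b^2\,d\mathbb P_X\le\|\widehat v-v\|^2$. $\square$

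### A.2 PERTURBATION OF THE POPULATION MAP

**Lemma A.2** (Movement along a path). *Assume A2, A3 and $\delta_n=o_{\mathbb P}(1)$. Along every path, $\|T_s-T\|=O(|s|)$.*

*Proof.* Rescale $s$ so that $|g|\le1$, and take $|s|\le\frac12$ small enough that $T_s$ exists. Put $h=\mathbb E[g\mid X]$. Under the perturbed law, the pair $(X,G)$ has likelihood ratio $1+sh\in[\frac12,\frac32]$. So $\|\cdot\|_s$ and $\|\cdot\|$ differ by a factor of at most $\sqrt2$, for maps and for fields.

By Bayes' formula, the perturbed field $v^s$ satisfies

$$
v^s_t(I_t)-v_t(I_t)=\frac{s\,\mathbb E[h\{D-v_t(I_t)\}\mid I_t]}{1+s\,\mathbb E[h\mid I_t]} .
$$

The denominator is at least $\frac12$, and $\mathbb E|D-v_t(I_t)|^2\le\mathbb E|D|^2$. Hence $\|v^s-v\|\le c|s|$ with $c=2(\mathbb E|D|^2)^{1/2}$.

Now apply Lemma A.1 under both laws, with the same $\widehat v$:

$$
\begin{aligned}
\|T_s-T\|&\le\sqrt2\,\|T_s-\widehat T\|_s+\|\widehat T-T\|\\
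&\le2e^K\|v^s-\widehat v\|+e^K\delta_n\\
&\le2ce^K|s|+3e^K\delta_n .
\end{aligned}
$$

The left side is nonrandom and does not depend on $n$. Letting $n\to\infty$ gives $\|T_s-T\|\le2ce^K|s|$. $\square$

## B SEMIPARAMETRIC ANALYSIS

### B.1 MEAN AND VARIANCE OF THE SCORE ERROR

**Lemma B.1** (Score error). *Under A4, both statements in (2) hold uniformly in $M$.*

*Proof.* Averaging identically distributed variables preserves the mean and cannot increase the variance, so take $M=1$. By (i) and (iii), Taylor's formula gives

$$
\mathbb E\Delta_S=\psi(S)-\psi(T)=O(\|S-T\|^2).
$$

Now let $\|S_k-T\|\to0$. By (ii), the sequence $\Delta_{S_k}-\mathbb E\Delta_{S_k}$ eventually lies in a totally bounded, hence relatively compact, subset of $L_2(\mathbb P)$. By (i) and the last display, it tends to zero in probability. Zero is therefore its only possible $L_2$ limit point, and $\mathbb V(\Delta_{S_k})\to0$. $\square$

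If $S\mapsto\omega_S$ is differentiable into $L_2(\mathbb P)$, the variance statement is just continuity, and (ii) can be dropped.

### B.2 PROOF OF THEOREM 3.1

**Part 1: Expansion and normality.** By the definitions,

$$
\widehat\phi-\phi=(\mathbb P_n-\mathbb P)\varphi_M+R_n,\qquad R_n=\mathbb P_n\Delta_{\widehat T}.
$$

Lemma A.1 gives $\|\widehat T-T\|=o_{\mathbb P}(n^{-1/4})$. Given $\mathcal D$, the remainder $R_n$ is an average of $n$ independent, identically distributed terms. On the event $\|\widehat T-T\|<r$, whose probability tends to one, Lemma B.1 therefore gives

$$
\mathbb E[nR_n^2\mid\mathcal D]=\Big[n(\mathbb E\Delta_S)^2+\mathbb V(\Delta_S)\Big]_{S=\widehat T}=o_{\mathbb P}(1).
$$

For $\varepsilon>0$, Markov's inequality and bounded convergence yield

$$
\Pr(\sqrt n|R_n|>\varepsilon)\le\mathbb E\min\big\{1,\ \varepsilon^{-2}\,\mathbb E[nR_n^2\mid\mathcal D]\big\}\to0 .
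$$

This proves (a). Since $\varphi_M\in L_2(\mathbb P)$, the central limit theorem and Slutsky's lemma give (b).

**Part 2: Efficiency.** Along a path, $\phi(\mathbb P_s)=\mathbb E[(1+sg)(\omega_T^M+\Delta_{T_s})]$. Since $\mathbb Eg=0$,

$$
\phi(\mathbb P_s)-\phi-s\,\mathbb E[g\varphi_M]=\mathbb E\Delta_{T_s}+s\operatorname{Cov}(g,\Delta_{T_s}).
$$

By Lemmas A.2 and B.1, the first term on the right is $O(s^2)$. By the same lemmas and Cauchy–Schwarz, the second is $o(|s|)$. This proves the derivative formula. As $\varphi_M$ is centered and square integrable, it is the EIF, and (a) shows that $\widehat\phi$ is efficient. $\square$

### B.3 PROOF OF PROPOSITION 3.2

We have $\mathbb E[\varphi_M\mid O]=\bar\varphi$. For $g=g(O)$, the derivative in Theorem 3.1(c) therefore equals $\mathbb E[g\bar\varphi]$, which identifies the EIF.

Given $O$, the difference $\varphi_M-\bar\varphi$ is an average of $M$ independent centered terms. It is thus uncorrelated with $\bar\varphi$ and has variance $\tau^2/M$, which gives the variance formula. It also follows that

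$$
n\,\mathbb E\big[\{\mathbb P_n(\varphi_M-\bar\varphi)\}^2\big]=\tau^2/M .
$$

When $M\to\infty$, we may therefore replace $\varphi_M$ by $\bar\varphi$ in Theorem 3.1(a). $\square$
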